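# Personalized Data Summarization without Scanning the Data: A Tight Trade-off between Index Size and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Does every new user require a new pass over the data? Suppose that a non-negative submodular utility on $n$ items is known in advance, and that each item has one of $t$ types. Users arrive later. Each brings a $p$-system and $l$ knapsacks that depend on items only through their types, and whose feasible sets have at most $r$ items from at most $m$ types.

For every $1\le b\le r$ we build an index, COLT, of $O(t\log r)^b\,r^{3/2}$ item names. It serves a user with $O(tr^{5/2}\log r)$ oracle calls, *independently of $n$*. Its approximation ratio, in expectation, is $O(p+l+\sqrt{(p+l)m/b})$, and the utility need not be monotone.

We prove a matching lower bound in the oracle model. If $m\ge pb$ and $t\ge m^{16}$, then every index of $t^b$ bits, however it is computed, has ratio $\Omega(\sqrt{pm/b})$, unless a user costs more than $n/(50tm^2)$ value queries or more than $t^b$ independence queries. In this range the trade-off is therefore tight up to constant factors for $l=O(p)$. We also show that, even for weighted coverage functions, keeping only $t^{O(1)}$ items can lose a factor $r^{\Omega(1)}$.

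## 1. Introduction

A movie catalog or a photo collection is summarized many times, once for each person who asks. The data and the measure of a good summary stay the same, while the requested categories, quotas and budgets change. Mirzasoleiman, Badanidiyuru and Karbasi [2016] modeled one such request as

$$\max_{S\subseteq E} f(S)\quad\text{s.t. } S\in\xi, \tag{1}$$

where $f$ is submodular and $\xi$ is the intersection of a $p$-system and $l$ knapsacks. Their algorithm FANTOM has ratio $O(p+l)$, and later work has improved both its constants and its speed.

These algorithms start afresh for every user and examine all the items that the user could accept. A large service would rather study $f$ once and answer from an index. It has three goals:

- **Space:** the index should be much smaller than a table of all possible requests.
- **Time:** a request should not require a scan of the data.
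- **Quality:** the summary should be competitive with the best one in the whole data set.

We determine how far these goals are compatible. We assume that the constraints refer to item attributes, such as genre or price class, and we call a combination of attributes a *type*. Some such assumption is needed, because under an arbitrary constraint oracle even finding one feasible item can take $\Omega(n)$ queries.

Let $t$ be the number of types, and let a summary use at most $m$ of them. With $t^b$ bits of space and no scan, the best possible ratio is

$$\Theta\big(\sqrt{pm/b}\big). \tag{2}$$

This holds in the oracle model when $l=O(p)$, $m\ge pb$, and $t$ is at least a fixed power of the summary size. Corollary 6.2 gives the exact range.

The upper bound comes from a new data structure, the COnditional List Tree (COLT). It handles non-monotone utilities, $p$-systems and knapsacks, with no restriction on $t$. When $m=O((p+l)b)$, it matches the ratio of FANTOM up to a constant factor, using a number of oracle calls that does not depend on $n$.

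The lower bound allows unlimited preprocessing, any encoding of the index, and value queries on arbitrary sets after the user arrives. It already applies to a user who ticks some categories and asks for at most $m$ items. With a scan, greedy serves this user within a factor $e/(e-1)$ if $f$ is monotone. Now take $t=n^{\delta}$ for a small constant $\delta$, and $m\le t^{1/16}$. Then every index of polynomial size loses a factor $\Omega(\sqrt m)$, even with $n^{1-2\delta}$ queries per user. A constant ratio requires $t^{\Omega(m)}$ bits. Up to the constant in the exponent, that is the size of a table listing the best summary for every choice of $m$ types.

## 2. Related Work

| Source | Setting | Index | Oracle calls per user | Ratio |
|---|---|---|---|---|
| Mirzasoleiman et al. [2016] | $p$-system, $l$ knapsacks | none | $O(nrp\log(n)/\epsilon)$ | $(1+\epsilon)(p+1)(2p+2l+1)/p$ |
| Feldman et al. [2023] | same | none | $\tilde O(n/\epsilon)$ for fixed $p,l$ | $(1+\epsilon)(p+2l)+O(\sqrt{p+l})$ |
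| Barbosa et al. [2015] | monotone, cardinality | $tr$ items | $\mathrm{poly}(t,r)$ | $O(\sqrt r)$ |
| Indyk et al. [2014] | coverage, cardinality | $\mathrm{poly}(r)$ items per type, chosen in isolation | none outside the index | $\Omega(\sqrt r/\log r)$ |
| **Theorem 5.3** | typed $p$-system, $l$ knapsacks | $O(t\log r)^b r^{3/2}$ names | $O(tr^{5/2}\log r)$ | $O(p+l+\sqrt{(p+l)m/b})$ |
| **Theorem 6.1** | monotone, typed $p$-system, $m\ge pb$, $t\ge m^{16}$ | any $t^b$ bits | up to $\min\{t^b,\ n/(50tm^2)\}$ | $\Omega(\sqrt{pm/b})$ |

*Table 1. Guarantees with and without preprocessing. The core-set results are restated with one part for each type.*

**Constrained submodular maximization:** Greedy has ratio $p+1$ for monotone functions on $p$-systems [Fisher et al., 1978]. Gupta et al. [2010] treated non-monotone functions by building disjoint solutions, and Badanidiyuru and Vondrák [2014] added knapsacks through a density threshold. FANTOM combines these ideas. Feldman et al. [2023] and, for monotone functions, Li et al. [2022] obtain better ratios in nearly linear time.

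Our query procedure uses the density threshold. It also grows two disjoint solutions together, as in Kuhnle [2019], Han et al. [2020] and Feldman et al. [2023].

**Core-sets:** One can keep a greedy solution for each part of the data [Mirzasoleiman et al., 2013]. For monotone functions and a cardinality constraint this has ratio $\Theta(\sqrt r)$ [Barbosa et al., 2015], and the case $b=1$ of our analysis uses the same square-root balance. Indyk et al. [2014] proved a nearly matching lower bound when each part is compressed without seeing the others. That bound says nothing about an index that knows all of $f$, or that may return to the data. Kuhnle [2026] studies pruning the ground set for later cardinality budgets.

**Other forms of preprocessing:** In two-stage maximization the utility varies between users [Balkanski et al., 2016]. Deletion-robust summaries tolerate the removal of a bounded number of items [Mirzasoleiman et al., 2017], whereas our users may exclude almost everything. Farias et al. [2020] compute personalized offer sets in sublinear time for a structured class of choice models.

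A sketch approximates every value of $f$ [Goemans et al., 2009; Balcan and Harvey, 2018]. Our hard function borrows from the Balcan–Harvey matroids the use of an expanding set family, a discount for overlaps, and truncation. We add a gadget that hides which *item* of a type is valuable to a given user, even from later queries.

## 3. Problem Statement

The ground set $E$ has $n$ items and is partitioned into types $E_1,\dots,E_t$. The utility $f:2^E\to\mathbb R_+$ is *submodular*:
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B).$$
We write $f(A\mid B)=f(A\cup B)-f(B)$ and $S+e=S\cup\{e\}$.

A *$p$-system* is a nonempty down-closed family $\mathcal I$ of *independent* sets with the following property. For every $Y\subseteq E$, the sizes of any two maximal independent subsets of $Y$ differ by a factor of at most $p$.

A *user* consists of a $p$-system $\mathcal I$ and additive costs $c_1,\dots,c_l\ge0$. A set $S$ is *feasible* if $S\in\mathcal I$ and $c_i(S)\le1$ for all $i$. We put $c=\sum_i c_i$.

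All users are *typed*: membership of $S$ in $\mathcal I$ depends only on the numbers $|S\cap E_j|$, and each $c_i$ is constant on each type. Every feasible set has at most $r$ items and meets at most $m$ types, where $r\ge2$ and $1\le m\le r$. A *filter* is a user who names a set of types and accepts any set of items of these types up to a given size.

A *scheme* has two stages:

1. The first stage sees $f$, the types and $r$, and writes an index.
2. The second stage receives the index, a user's costs for each type, an independence oracle for $\mathcal I$, and a value oracle for $f$. It must return a feasible set $S$.

Both stages may be randomized. The scheme has *ratio* $\alpha$ if $\mathbb E f(S)\ge \mathrm{OPT}/\alpha$ for every $f$ and every user, where $\mathrm{OPT}$ is the value of (1) over all of $E$.

## 4. Personalized Data Summarization with Types

We describe the types in the three applications of Mirzasoleiman et al. [2016].

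**Movie recommendation:** The type of a movie is its set of genres together with its price class. Only combinations that occur in the catalog count. Quotas on overlapping genres form a typed $p$-system, and a spending limit is a typed knapsack. If prices vary continuously, we can round them down to powers of $1+\epsilon$. Our guarantee then applies to the rounded instance, and the true budgets are exceeded by a factor of at most $1+\epsilon$.

**Image summarization:** The type of an image is its category together with its quality class. A user who asks for a few categories has a small $m$, even if the summary is long. Our ratio depends on $m$ and not on $r$.

**Revenue maximization:** An item is a pair of a person and a product. Quotas on products and communities are typed constraints. Quotas on individual people make $t$ as large as the population, and then an index of our kind saves little.

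## 5. Our Algorithm: COLT

The algorithm has three parts. First, we store a short greedy list for each type, computed relative to each of many possible background sets. Second, given a user and a target value, we build a solution from these lists while moving to a background that fits this solution. Third, we search for the target value. The proofs are in Appendix A.

### 5.1. Conditional Greedy Lists

Let $E'$ contain each item independently with probability $1/2$. If $f$ is monotone, we may take $E'=E$. Let $\Lambda$ be the least power of two that is at least $r\lceil\sqrt r\rceil$, and let $\lambda=1+\log_2\Lambda$.

For $X\subseteq E'$ and a type $j$, form a list greedily. Repeatedly append an item of $(E'\cap E_j)\setminus X$ of largest marginal value with respect to $X$ and the items already listed. Stop after $\Lambda$ items, or when no remaining item has positive marginal value. For $s\in\{1,2,4,\dots,\Lambda\}$, let $L_s(X,j)$ consist of the first $s$ items, or of the whole list if it is shorter.

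**Algorithm 1: Build**

1. Create a root of depth $0$ with background $X=\emptyset$.
2. At each node, with background $X$, store the $t$ ordered lists $L_\Lambda(X,j)$.
3. If the node has depth less than $b-1$, give it one child for each pair $(j,s)$, with background $X\cup L_s(X,j)$.

**Lemma 5.1.** *Let $L=L_s(X,j)$. Every $o\in(E'\cap E_j)\setminus(X\cup L)$ satisfies $f(o\mid X\cup L)\le f(L\mid X)/s$.*

### 5.2. Greedy with a Moving Background

A list can mislead us. Its items may be valuable relative to $X$ but redundant relative to our solution, while a useful item of the same type was left out. In that case we add a prefix of the list to the background and move to the corresponding child. The background then gains value that our solution already accounts for. This can happen fewer than $b$ times before the solution reaches its target. The background need not be feasible.

We maintain two disjoint feasible sets $S_1,S_2$, with union $U$. Define

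$$w(e)=\max\{0,\ f(e\mid S_1),\ f(e\mid S_2)\}\quad(e\notin U),\qquad w(e)=0\quad(e\in U),$$

and let $w(Y)=\sum_{e\in Y}w(e)$.

**Algorithm 2: Search$(V)$**, for a target $V>0$

Start at the root with $S_1=S_2=\emptyset$, and repeat:

1. If $f(S_a)\ge V$ for some $a\in\{1,2\}$, return $S_a$.
2. If some $L=L_s(X,j)$ satisfies $f(L\mid X)>4w(L)+4V/b$, move to the child with background $X\cup L$ and go to Step 1.
3. Call $e\notin U$ a *candidate* if it is in a list of the current node, $\{e\}$ is feasible, both $S_1+e$ and $S_2+e$ are independent, and $w(e)>2Vc(e)$. If there is no candidate, **fail**.
4. Take a candidate $e$ of largest $w(e)$, and an $a$ with $f(e\mid S_a)=w(e)$. If $S_a+e$ violates a knapsack, return $\{e\}$. Otherwise add $e$ to $S_a$.

**Theorem 5.2.** *Let $\beta=24(p+l)+12\sqrt{(p+l)m/b}$. The child required in Step 2 always exists. If Search$(V)$ returns a set, it is a feasible subset of $E'$ of value at least $V$. If it fails, then for every feasible $O\subseteq E'$ there is a set $T$ with $O\subseteq T\subseteq E'$ and $f(T)\le\beta V$.*

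### 5.3. COLT

**Algorithm 3: COLT**

1. Let $S$ be the best set among $\emptyset$ and the feasible singletons that head a list at the root. Put $M=f(S)$. If $M=0$, return $S$.
2. For $V=2M,4M,\dots$, run Search$(V)$. If it succeeds, replace $S$ by its output. At the first failure, return $S$.

**Theorem 5.3.** *Let $f$ be non-negative and submodular, and let $1\le b\le r$ be an integer. The index holds $O((t\lambda)^{b-1}t\,r^{3/2})$ item names, where $\lambda=O(\log r)$, and is built with $O((t\lambda)^{b-1}n\,r^{3/2})$ value queries. For every typed user, COLT makes $O(tr^{5/2}\log r)$ oracle calls and has ratio*
$$8\beta=O\Big(p+l+\sqrt{(p+l)m/b}\Big).$$
*For monotone $f$, the choice $E'=E$ gives a deterministic scheme with ratio $2\beta$.*

Neither stage needs to know $p$ or $m$, and the index does not depend on $l$.

## 6. The Limits of Preprocessing

### 6.1. A Lower Bound for Every Index

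**Theorem 6.1.** *Let $p\ge1$, and let $b\ge1$, $m\ge pb$, $t\ge m^{16}$ and $N\ge50m^2$ be integers. Consider monotone submodular functions on $t$ types of $N$ items each, and typed users with $l=0$ whose feasible sets have at most $m$ items. Suppose that a scheme has an index of $t^b$ bits, and makes at most $N/(50m^2)$ value queries and $t^b$ independence queries per user. Then its ratio is at least*
$$\frac1{60}\sqrt{pm/b}.$$
*For $p=1$ this holds even if every user is an explicitly given filter.*

The proof is in Appendix B. We choose $t^b$ nearly disjoint blocks of types, one for each user. Within a block, ordinary items are largely redundant with one another, but each type contains one special item that keeps its full value. A type lies in many blocks and has an independently chosen special item for each of them.

There are too many special items to store. They are also hard to find by querying large sets, because a few ordinary items of a type mask the special one.

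**Corollary 6.2.** *Let $b\ge3$, $pb\le m\le r\le t^{1/16}$ and $l=O(p)$. Let $n$ be a multiple of $t$ with $t^4\le n\le2^t$, and let $t^2\le q\le\min\{t^b,n/t^2\}$. Among schemes with $t^b$ bits and $q$ oracle calls per typed user, the best ratio is $\Theta(\sqrt{pm/b})$. This holds both for monotone and for general non-negative submodular functions.*

Throughout this range, extra queries improve the ratio by at most a constant factor.

### 6.2. A Bad Example for Core-Sets

The function in Theorem 6.1 is designed for the proof. For an index that simply keeps a subset of the data, a polynomial loss occurs already for weighted coverage, a special case of facility location. The subset may be chosen with full knowledge of $f$.

**Theorem 6.3.** *Let $b,h\ge1$ be integers, $r=(10b)^h$ and $t=r^6$. There is a weighted coverage function on $t$ types with the following property. For every set $C$ of at most $t^b$ items, some filter with size limit $r$ has $\mathrm{OPT}=1$, while every feasible subset of $C$ has value at most $2r^{-1/(50\ln(10b))}$.*

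The proof is in Appendix C.

## 7. Conclusion

Typed users can be served from an index with a number of oracle calls that does not depend on the size of the data. In the range of Corollary 6.2, the best ratio is $\Theta(\sqrt{pm/b})$, and COLT attains it. Our results are theoretical, and we have not optimized the constants.

Three questions remain. What is the trade-off when $t$ is close to $m$? What is the right dependence on $l$ when $l\gg p$? For coverage functions, can an index of polynomial size achieve ratio $r^{\epsilon}$ for every fixed $\epsilon>0$?

## Appendix A. Analysis of COLT

### Proof of Lemma 5.1

Suppose that $|L|=s$. The item $o$ was available at each of the first $s$ greedy steps. By submodularity, each step gained at least $f(o\mid X\cup L)$, and these gains sum to $f(L\mid X)$.

If $|L|<s$, the list stopped because no positive marginal value remained. Then $f(o\mid X\cup L)\le0\le f(L\mid X)$. ∎

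### Proof of Theorem 5.2

By submodularity, each $w(e)$ is non-increasing during the run.

**A bound on every set.** We claim that, whenever Step 1 does not return,
$$f(Y)<4V+2w(Y)\qquad\text{for all }Y\subseteq E. \tag{3}$$
An item $e\in S_2$ was inserted with a positive gain that was at least its marginal value to $S_1$ at that time. This gain is therefore at least the current $f(e\mid S_1)$. The gains of the items in $S_2$ sum to at most $f(S_2)$. Hence
$$f(Y\cup S_1)\le f(S_1)+\sum_{e\in Y\setminus S_1}f(e\mid S_1)\le f(S_1)+f(S_2)+w(Y)<2V+w(Y).$$
The same bound holds for $Y\cup S_2$. Since $S_1\cap S_2=\emptyset$ and $f\ge0$, submodularity gives $f(Y)\le f(Y\cup S_1)+f(Y\cup S_2)$. This proves (3).

**The depth.** Let $X$ be the background obtained after $d$ moves, where the last may be a move that Step 2 is about to make. Summing the conditions of these moves, and using that $w$ only decreases, gives
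$$f(X)\ge4w(X)+4Vd/b.$$
Together with (3), this yields
$$2w(X)+4Vd/b<4V. \tag{4}$$
Thus $d\le b-1$, so the required child exists. Also $w(X)<2V$.

**Success.** The sets $S_1,S_2$ are always feasible, so Step 1 is correct. Suppose that Step 4 returns $\{e\}$. Every item of $S_a+e$ gained more than $2V$ times its cost, and $c(S_a+e)>1$. Hence $f(S_a+e)>2V$. As $f(S_a)<V$, we get $f(\{e\})\ge f(e\mid S_a)>V$. The singleton is feasible because $e$ is a candidate.

**Failure.** Number the executions of Step 3 as $1,\dots,z+1$. Let $X_i$ be the background at execution $i$. For $i\le z$, let $\delta_i$ be the gain of the item inserted just after it, and put $\delta_{z+1}=0$. Then $\sum_i\delta_i<2V$. The gains need not decrease, because the lists change, so we use
$$\bar\delta_i=\min_{i'\le i}\delta_{i'}.$$
Below, $X$ and $U$ denote the final sets.

Fix a feasible $O\subseteq E'$. For $o\in O\setminus U$, let $i(o)$ be the last execution at which both $S_1+o$ and $S_2+o$ are independent. They are independent at execution $1$, and by down-closure at every execution up to $i(o)$.

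For $i\le z$, at most $pi$ items $o$ have $i(o)\le i$. To see this, consider the sets $S_a$ at execution $i+1$, and let
$$B_a=\{o\in O\setminus U:S_a+o\notin\mathcal I\}.$$
Then $B_a$ is independent, and $S_a$ is a maximal independent subset of $S_a\cup B_a$. So $|B_a|\le p|S_a|$, while $|S_1|+|S_2|=i$. Summation by parts now gives
$$\sum_{o\in O\setminus U}\bar\delta_{i(o)}\le\sum_{i=1}^z pi\,(\bar\delta_i-\bar\delta_{i+1})=p\sum_{i=1}^z\bar\delta_i\le2pV.$$

Consider the at most $m$ types $j$ for which $k_j=|(O\setminus U)\cap E_j|$ is positive. Since the user is typed, $i(o)$ and $c(o)$ are the same for all $k_j$ of these items. Put $d_j=\bar\delta_{i(o)}+2Vc(o)$ and $P=p+l$. As $c(O)\le l$,
$$\sum_jk_jd_j\le2PV. \tag{5}$$

Let $K=\lceil\sqrt{m/(Pb)}\rceil$, and let $s_j$ be the power of two with $Kk_j\le s_j<2Kk_j$. Since $Kk_j\le r\lceil\sqrt r\rceil$, we have $s_j\le\Lambda$. Choose $i_j\le i(o)$ with $\delta_{i_j}=\bar\delta_{i(o)}$, and put
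$$L_j=L_{s_j}(X_{i_j},j).$$

At execution $i_j$, every unselected $e\in L_j$ passes the feasibility and independence tests of Step 3, because $o$ does. Either $e$ is a candidate and $w(e)\le\delta_{i_j}$, or $w(e)\le2Vc(e)$. Selected items have $w(e)=0$. Therefore $w(L_j)\le s_jd_j$ at that execution, and hence also at the end.

Step 2 did not apply just before execution $i_j$, so
$$f(L_j\mid X_{i_j})\le4s_jd_j+4V/b.$$
By Lemma 5.1, every $o\in O\cap E_j$ outside $X_{i_j}\cup L_j$ satisfies
$$f(o\mid X_{i_j}\cup L_j)\le4d_j+\frac{4V}{bKk_j}. \tag{6}$$

Let $T_0=X\cup U\cup\bigcup_jL_j$ and $T=T_0\cup O$. Then $O\subseteq T\subseteq E'$. By (3), (4) and (5),
$$f(T_0)\le4V+2w(X)+2\sum_js_jd_j\le8V+8KPV.$$
Since $X_{i_j}\cup L_j\subseteq T_0$, submodularity together with (5) and (6) gives
$$f(T)\le f(T_0)+8PV+\frac{4mV}{bK}\le\Big(8+16P+12\sqrt{Pm/b}\Big)V\le\beta V.\qquad∎$$

### Proof of Theorem 5.3

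We use two published facts about a non-negative submodular function $g$.

- **(F1)** If $A'$ contains each item of $A$ independently with probability $1/2$, then $\mathbb E g(A')\ge g(A)/2$ [Feige et al., 2011].
- **(F2)** If a random set $A$ contains each item with probability at most $1/2$, with any dependence, then $\mathbb E g(A)\ge g(\emptyset)/2$ [Buchbinder et al., 2014, Lemma 2.2].

**Resources.** The tree has at most $2(t\lambda)^{b-1}$ nodes. Each node stores at most $t\Lambda$ names and costs $O(n\Lambda)$ queries, where $\Lambda\le4r^{3/2}$.

Every feasible singleton in $E'$ has value at most $M$. Indeed, either the head of its type's root list is feasible and at least as good, or that list is empty and the singleton is no better than $\emptyset$. By subadditivity, every feasible subset of $E'$ has value at most $rM$. So Search is called at most $1+\log_2r$ times.

Each call makes at most $2r$ insertions and $b-1$ moves, and each iteration uses $O(t\Lambda)$ oracle calls. The total is $O(tr^{5/2}\log r)$.

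**Ratio.** Let $O^*$ be an optimal set, $O=O^*\cap E'$, and $S$ the output. If $M>0$, then $f(S)$ is at least half of the first failing target. Theorem 5.2 gives a set $T$ with
$$O\subseteq T\subseteq E',\qquad f(T)\le2\beta f(S).$$
If $M=0$, the set $T=O$ has the same properties. For monotone $f$ and $E'=E$, we have $f(T)\ge f(O^*)$, which proves the last claim.

In general, condition on $O$. Since $T\setminus O\subseteq E'\setminus O^*$, each item lies in $T\setminus O$ with conditional probability at most $1/2$. Apply (F2) to $g(A)=f(O\cup A)$, and then apply (F1):
$$\mathbb E f(T)\ge\tfrac12\,\mathbb E f(O)\ge\tfrac14 f(O^*).$$
Hence $\mathbb E f(S)\ge f(O^*)/(8\beta)$. ∎

## Appendix B. Proof of Theorem 6.1 and Corollary 6.2

Since $\sqrt{pm/b}\le m$ and every ratio is at least $1$, we may assume that $m>60$. Set
$$x=\sqrt{\frac m{pb}}\ge1,\qquad K=\lfloor2x\rfloor,\qquad a=4b,\qquad \pi=3aK,\qquad g=\lceil t^{1/8}\rceil,\qquad B=t^b.$$
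Then $K\ge2$, $\;x\le K\le2x$, $\;K^2\le4m$ and $g\ge m^2$.

### B.1. Nearly disjoint blocks

A *block* is a set of $g$ types. For a family $A$ of blocks, let $A_j$ be the subfamily of blocks that contain type $j$. Define the *overlap*
$$\operatorname{ov}(A)=\sum_j(|A_j|-1)^+,\qquad\text{where }y^+=\max\{y,0\}.$$

**Lemma B.1.** *There is a family $\mathcal B$ of $B$ blocks such that $\operatorname{ov}(A)\le a|A|$ for every $A\subseteq\mathcal B$ with $|A|\le m^2$.*

*Proof.* Choose the blocks independently and uniformly. Fix $s\le m^2$ of them, and reveal their $sg$ types one at a time. Given the past, each type repeats an earlier one with probability at most $sg/(t-g)\le2sg/t$. The overlap is the number of repeats. It reaches $as$ with probability at most
$$\binom{sg}{as}\Big(\frac{2sg}t\Big)^{as}\le\Big(\frac{2sg^2}t\Big)^{as}\le t^{-as/2}=t^{-2bs}.$$
Here we used $\binom{sg}{as}\le(eg/a)^{as}\le g^{as}$ and $2m^2g^2\le8t^{3/8}\le t^{1/2}$. A union bound over at most $t^{bs}$ families of each size $s$ leaves failure probability at most $\sum_{s\ge1}t^{-bs}<1$. ∎

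Fix such a family. The scheme may know it.

### B.2. The utility

For each $J\in\mathcal B$ and $j\in J$, choose a *special item* $o_{J,j}\in E_j$, independently and uniformly. For $S\subseteq E$ and $A\subseteq\mathcal B$, write $S_j=S\cap E_j$ and define
$$H_j(S,A)=\begin{cases}K-(K-|S_j|)^+&\text{if }A_j=\emptyset,\\[2pt] K-\frac1K(K-|S_j|)^+\,\mathbf 1[o_{J,j}\notin S]&\text{if }A_j=\{J\},\\[2pt] K&\text{if }|A_j|\ge2.\end{cases}$$
Let
$$\varphi_j(S,A)=H_j(S,A)-(K-1)|A_j|,\qquad G(S,A)=\pi|A|+\sum_j\varphi_j(S,A).$$
The utility is
$$f(S)=\min\Big\{m,\ \min_{A\subseteq\mathcal B,\ |A|\le2m}G(S,A)\Big\}.$$

In the three cases above, $\varphi_j$ equals, respectively,
$$\min\{|S_j|,K\},\qquad\min\Big\{1,\ \frac{|S_j|}K+\mathbf 1[o_{J,j}\in S]\Big\},\qquad1-(K-1)(|A_j|-1). \tag{7}$$
Let $\Omega(S)$ be the set of types that $S$ meets. By (7),
$$\varphi_j(S,A)\ge\frac{\mathbf 1[j\in\Omega(S)]}K-(K-1)(|A_j|-1)^+. \tag{8}$$
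Lemma B.1 then gives
$$G(S,A)\ge|A|+|\Omega(S)|/K\qquad\text{whenever }|A|\le2m. \tag{9}$$

**Lemma B.2.** *For every choice of special items, $f$ is non-negative, monotone and submodular.*

*Proof.* View $H_j$ as a set function on the disjoint union of $E$ and $\mathcal B$. Only items of type $j$ and blocks containing $j$ affect it. The marginal value of a new item $e\in E_j$ is:

- $\mathbf 1[|S_j|<K]$, if $A_j=\emptyset$;
- $(K-|S_j|)^+/K$, if $A_j=\{J\}$ and $e=o_{J,j}$;
- $\mathbf 1[|S_j|<K,\ o_{J,j}\notin S]/K$, if $A_j=\{J\}$ and $e\ne o_{J,j}$;
- $0$, if $|A_j|\ge2$.

This value is non-negative and does not increase when $S$ or $A$ grows.

It remains to check pairs of blocks. Put $y=(K-|S_j|)^+$. The marginal value of a new block containing $j$ is at least $y(1-1/K)$ if $A_j=\emptyset$. It lies in $[0,y/K]$ if $|A_j|=1$, and it is $0$ otherwise. Since $K\ge2$, it does not increase with $A$.

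Thus $H_j$ is monotone and submodular in $(S,A)$. The function $G$ differs from $\sum_jH_j$ by a modular function of $A$. So $G$ is submodular in $(S,A)$ and monotone in $S$. It follows that $f$ is monotone, and (9) shows that $f\ge0$.

Take $S,S'\subseteq E$. If one of them has value $m$, the submodular inequality follows from monotonicity and $f\le m$. Otherwise, let $A,A'$ attain their minima. By (9), $|A|,|A'|<m$, so both $A\cup A'$ and $A\cap A'$ are allowed in the definition of $f$. Hence
$$f(S)+f(S')\ge G(S\cup S',A\cup A')+G(S\cap S',A\cap A')\ge f(S\cup S')+f(S\cap S').\qquad∎$$

Write $E_J=\bigcup_{j\in J}E_j$ and $O_J=\{o_{J,j}:j\in J\}$.

**Lemma B.3.** *Let $J\in\mathcal B$. Every $m$-element set $O\subseteq O_J$ has $f(O)=m$. Every $S\subseteq E_J$ satisfies*
$$f(S)\le\pi+|S|/K+|S\cap O_J|.$$

*Proof.* The second claim follows from (7) with $A=\{J\}$.

For the first, note that $G(O,\emptyset)=m$. Let $1\le|A|\le2m$. At most $\operatorname{ov}(A\cup\{J\})\le2a|A|$ types of $O$ lie in a block of $A\setminus\{J\}$. Every other type of $O$ has $\varphi_j(O,A)=1$. Applying (8) to all remaining types gives
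$$G(O,A)\ge\pi|A|+m-2a|A|-(K-1)a|A|\ge m.\qquad∎$$

### B.3. What queries reveal

A *test* asks whether $o_{J,j}=e$, for a specified block $J$, type $j\in J$ and item $e$.

**Lemma B.4.** *For any $S\subseteq E$, the value $f(S)$ can be computed with at most $8m^2$ tests.*

*Proof.* Put $\Omega=\Omega(S)$. If $|\Omega|\ge mK$, then $f(S)=m$ by (9). So assume that $|\Omega|<mK$.

Start with $W=\Omega$ and $\mathcal C=\emptyset$. While some block $J\notin\mathcal C$ has $|J\cap W|\ge2a$, add $J$ to $\mathcal C$ and add its types to $W$. This process uses no tests.

Suppose that $s\le m^2$ blocks have been added. Each type counted in one of the intersections $J\cap W$ either repeats a type of an earlier block, or is a type of $\Omega$ appearing in a block for the first time. Hence
$$2as\le|\Omega|+\operatorname{ov}(\mathcal C)\le|\Omega|+as.$$
So $s\le|\Omega|/a<m^2$, and the process ends with $a|\mathcal C|\le|\Omega|$.

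We claim that $G(S,A)\ge G(S,A\cap\mathcal C)$ whenever $|A|\le2m$. Let $D=A\setminus\mathcal C$, and add $D$ to $A\cap\mathcal C$. This has three effects:

- The first term of $G$ rises by $3aK|D|$.
- Each block of $D$ contains fewer than $2a$ types of $W$. Since $H_j$ is monotone, a block lowers $\varphi_j$ by at most $K-1$. So the terms with $j\in W$ fall by at most $2aK|D|$ in total.
- The terms with $j\notin W$ were zero. By (8), their sum becomes at least $-(K-1)\operatorname{ov}(D)\ge-aK|D|$.

The claim follows, so only families $A\subseteq\mathcal C$ matter.

To evaluate these, it suffices to know whether $o_{J,j}\in S$ for the pairs with $J\in\mathcal C$, $j\in J\cap\Omega$ and $|S_j|<K$. There are at most $|\Omega|+\operatorname{ov}(\mathcal C)\le2mK$ such pairs, and each needs fewer than $K$ tests. The total is at most $2mK^2\le8m^2$. ∎

We handle the index by a union bound over its possible contents, a standard device in lower bounds against advice (compare Yao [1990]).

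**Lemma B.5.** *For each $\sigma\in\{0,1\}^B$, fix a deterministic procedure that makes at most $Q$ adaptive tests. Let $Y_\sigma$ be the number of pairs $(J,j)$ for which it receives a positive answer. Then*
$$\mathbb E\max_\sigma Y_\sigma\le B+5Q/N.$$

*Proof.* We may assume that no test is repeated, and that no pair is tested after a positive answer. Call a test *early* if its pair has been tested fewer than $N/2$ times before. At most $2Q/N$ pairs receive a test that is not early.

Fix $\sigma$. Given the past, an early test succeeds with probability at most $2/N$. The number $Y'_\sigma$ of early successes therefore satisfies
$$\mathbb E\,2^{Y'_\sigma}\le(1+2/N)^Q\le2^{3Q/N}.$$
By Jensen's inequality,
$$\mathbb E\max_\sigma Y'_\sigma\le\log_2\sum_\sigma\mathbb E\,2^{Y'_\sigma}\le B+3Q/N.$$
Adding $2Q/N$ completes the proof. ∎

### B.4. Proof of Theorem 6.1

Let $k=\min\{m,\lceil32m/p\rceil\}$. For $J\in\mathcal B$, consider the filter
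$$\mathcal I_J=\{S\subseteq E_J:|S|\le k\}.$$
Let $S^J$ be the output of the scheme for this user. We give the scheme $J$ and $k$ for free.

**The filters receive few special items.** Condition on all random choices of the scheme. These are independent of the special items. For each string $\sigma\in\{0,1\}^B$, consider the following procedure. It runs the second stage with index $\sigma$ on all $B$ filters, and answers value queries by Lemma B.4. After the run for $J$, it tests each output item for membership in $O_J$. A run that exceeds its query bounds, or gives no feasible output, is cut off and treated as returning $\emptyset$.

The number of tests is at most
$$B\Big(8m^2\cdot\frac N{50m^2}+m\Big)\le\frac{BN}5.$$
The actual index is one of the strings $\sigma$, so Lemma B.5 gives $\mathbb E\sum_J|S^J\cap O_J|\le2B$.

Now let $J$ be uniform in $\mathcal B$. We have $\pi\le24bx$ and $k/K\le33m/(px)=33bx$. Lemma B.3 yields
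$$\mathbb E f(S^J)\le57bx+2. \tag{10}$$

**Adding a hidden independent set.** We hide a large independent set, in the spirit of the $p$-system lower bound of Badanidiyuru and Vondrák [2014]. Choose a uniform $m$-element subset $J^*\subseteq J$, independently of the special items and of the scheme's random choices. Define
$$\mathcal I^*=\mathcal I_J\cup\{S\subseteq E_{J^*}:|S_j|\le1\text{ for all }j\}.$$

This family is typed and down-closed, and its sets have at most $m$ items. It is also a $p$-system. If $|Y\cap E_J|\le k$, then $Y$ has a unique maximal independent subset. Otherwise, all its maximal independent subsets have between $k$ and $m\le pk$ items. By Lemma B.3, the optimum for $\mathcal I^*$ is $m$.

If $k=m$, which includes the case $p=1$, then $\mathcal I^*=\mathcal I_J$. Otherwise $k\ge32b$. The two families then disagree on a set only if it meets more than $k$ types, all of them in $J^*$. For a fixed set this has probability at most
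$$(m/g)^k\le t^{-k/16}\le t^{-2b}.$$
The run on $\mathcal I_J$ does not depend on $J^*$, and it makes at most $t^b$ independence queries. So the runs on $\mathcal I_J$ and $\mathcal I^*$ coincide except with probability at most $t^{-b}\le1/m$.

Since $f\le m$, inequality (10) shows that the expected value returned for $\mathcal I^*$ is at most $57bx+3\le60bx$. A scheme of ratio $\alpha$ returns expected value at least $m/\alpha$ on each of these instances. Hence
$$\alpha\ge\frac m{60bx}=\frac1{60}\sqrt{pm/b}.\qquad∎$$

### B.5. Proof of Corollary 6.2

Apply Theorem 6.1 with $N=n/t$. Its hypotheses hold because $t\ge50m^2$, $N\ge t^3$ and $q\le\min\{t^b,N/t\}$. This gives the lower bound, since knapsacks with zero costs can be added freely.

For the upper bound, use COLT with parameter $b'=\lfloor b/3\rfloor\ge b/6$. An item name, or a blank used to pad a list, takes at most $t+1$ bits. The index therefore takes at most
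$$2(t\lambda)^{b'-1}\,t\Lambda\,(t+1)\le t^{2b'+1}\le t^b$$
bits.

An iteration of Search uses at most $10t\Lambda$ oracle calls. There are at most $4r$ iterations in each of at most $r$ searches. Since $t\ge r^{16}$ and $r\ge3$, a user costs at most $t^2\le q$ calls, including Step 1 of COLT.

Finally, $m\ge pb$ implies $p\le\sqrt{pm/b}$. For $l=O(p)$, the ratio in Theorem 5.3 is therefore $O(\sqrt{pm/b})$. ∎

## Appendix C. Proof of Theorem 6.3

The construction is a product of min-wise sampling experiments [Broder, 1997]. Let $\kappa=10b$ and $v=\kappa^6$, so that $r=\kappa^h$ and $t=v^h$.

**The function.** An item is a pair $(\mathbf J,\mathbf j)$, where $\mathbf J=(J_1,\dots,J_h)$ is a tuple of $\kappa$-element subsets of $\{1,\dots,v\}$ and $\mathbf j\in J_1\times\dots\times J_h$. Its type is $\mathbf j$.

Let $u=(u_{i,y})$ be uniform in $[0,1]^{h\times v}$. The item *covers* $u$ if $u_{i,j_i}=\min_{y\in J_i}u_{i,y}$ for every $i$. Let $f(S)$ be the probability that some item of $S$ covers $u$. Only the orderings of the coordinates matter, so $f$ is a finite weighted coverage function. Each item has value $1/r$.

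The user $\mathbf J$ accepts at most $r$ items with types in $J_1\times\dots\times J_h$. The $r$ items $(\mathbf J,\mathbf j)$ together cover every $u$, so $\mathrm{OPT}=1$.

**A user far from $C$.** Choose $\mathbf J$ uniformly. For a fixed item $(\mathbf J',\mathbf j)$,
$$\Pr\Big[\sum_i|J_i\cap J'_i|\ge2bh\Big]\le2^{\kappa h}\Big(\frac\kappa v\Big)^{2bh}=\Big(\frac{32\kappa}v\Big)^{2bh}<v^{-bh}=t^{-b},$$
since $(32\kappa)^2<v$. As $|C|\le t^b$, we can fix a user $\mathbf J$ such that $\sum_i|J_i\cap J'_i|<\kappa h/5$ for every item of $C$.

**The retained items cover almost the same small region.** Choose $\eta$ with $(1-\eta)^\kappa=1/2$, and let
$$\chi_i=\mathbf 1\Big[\min_{y\in J_i}u_{i,y}>\eta\Big],\qquad Z=\Big\{u:\sum_i\chi_i\le0.4h\Big\}.$$
The $\chi_i$ are independent fair bits, so Hoeffding's inequality gives $\Pr[Z]\le e^{-h/50}$.

Take $(\mathbf J',\mathbf j)\in C$ of an accepted type, and condition on this item covering $u$. The rows of $u$ remain independent. In row $i$, the minimum over $J'_i$ is attained at $j_i\in J_i$, so the minimum over $J_i$ equals the minimum over $J_i\cup J'_i$. The conditioning does not change the distribution of the latter, because the minimum of independent uniform variables is independent of its position.

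With $\theta_i=|J_i\cap J'_i|/\kappa$, the conditional probability that $\chi_i=1$ is therefore
$$(1-\eta)^{|J_i\cup J'_i|}=\frac{2^{\theta_i}}4\le\frac{1+\theta_i}4.$$
These probabilities sum to at most $0.3h$. By Hoeffding's inequality, at most an $e^{-h/50}$ fraction of the region covered by the item lies outside $Z$.

Every feasible $S\subseteq C$ thus satisfies
$$f(S)\le\Pr[Z]+r\cdot\frac1r\,e^{-h/50}\le2e^{-h/50}=2r^{-1/(50\ln(10b))}.\qquad∎$$
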